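\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}

\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
{\theorembodyfont{\rmfamily}\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\operatorname{ind}}

\begin{document}

\title{Minimal-time trajectories of linear control systems on cylinders of any dimension: the case of real spectrum}
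\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the minimal-time problem for the one-input linear control systems that satisfy the rank condition on a cylinder $\R\times\T^n$, seen as a homogeneous space of $\R\ltimes_A\R^n$. The dimension $n$ is arbitrary, and $A$ is any nonzero matrix with real spectrum. In each homotopy class that contains a trajectory, the fastest one is unique up to the order of its arcs and is singled out by explicit equations and a counting rule. The minimal time is a minimum over finitely many classes. It is always attained with at most $n$ switches, and almost every target needs $n$. For almost every lattice, some pair of points is joined by $n+1$ pairwise non-homotopic minimal-time trajectories. On the group itself, the characterization fails whenever $A$ has a nonreal eigenvalue.
\end{abstract}

\section{Introduction}

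The Pontryagin maximum principle produces a list of candidates for the fastest trajectory between two states. For a nonlinear system it does not say which candidates are optimal, or how many of them reach the same point. These global questions are usually answered by comparing the candidates one by one, which becomes impractical as the dimension grows.

A linear control system (LCS) on a Lie group has a drift whose flow consists of automorphisms, and invariant control vector fields \cite{AT}. Together with their projections to homogeneous spaces, these systems model a large class of control affine systems \cite{Jouan}. Ayala, Da Silva and Torreblanca classified them on the homogeneous spaces of the solvable group of dimension two \cite{ADT22}. In \cite[Theorem 4.3]{ADT} they treated the minimal-time problem for
\begin{equation}\label{2D}
\dot x=u,\qquad \dot{[y]}=\rme^x-1,\qquad |u|\le\rho,
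\end{equation}
on the cylinder $\R\times\R/\Z$. Their optimal controls are bang-bang with at most one switch, and the minimal time is found by inverting two scalar functions. Some points are joined by two optimal trajectories.

We extend that theorem to every dimension. We consider all one-input LCSs with the Lie algebra rank condition on the homogeneous spaces $\R\times\R^n/\Gamma$ of $\R\ltimes_A\R^n$, where $\Gamma$ is a lattice and $A\ne0$ has real spectrum. The results also cover the lifts of these systems to the group. To each trajectory we attach a \emph{profile}, which records the time spent at each level $x$. We attach to the profile an \emph{index}, which counts two for each level of rest and one for each turn without rest. Our main result says that an explicit bound on the index, together with the absence of rests at $x=0$, leaves at most two profiles in a homotopy class. It also says which of them is the fastest, with no comparison of times. If the level $x=0$ lies between the initial and final levels, at most one profile is left. For $n\ge2$ optimal controls need not be bang-bang, and for $n\ge3$ they are bang-bang only for a null set of targets. Nevertheless $n$ switches suffice, as for controllable linear systems on $\R^{n+1}$ with real spectrum \cite{PBGM}.

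Besides \cite{ADT}, the closest works are the following. The paper \cite{OM} works on the two-dimensional cylinder and proposes similar three-dimensional problems to the reader. Sklyar, Ignatovich and Shugaryov \cite{SIS} studied steering to the origin of $\R^{n+1}$ for $\dot x=u$, $\dot y=h(x)$, with $h$ analytic. They showed that optimal controls take the values $0,\pm1$, switch finitely often, and can be chosen in a stair-step form. Sklyar and Ignatovich \cite{SI} solved that problem for $h(x)=(x,\dots,x^n)$, which is our nilpotent case, through the Hausdorff moment problem. Their algorithm computes the candidates of four or five types and then compares them. In dimension three the generic types were known to have disjoint domains, see \cite[Section 2]{SI}. For other drifts, such as $h(x)=(x,x^3)$, controls of different types can be optimal at the same point \cite{Ig}.

The necessary conditions and the moment formulation in our Section 3 adapt \cite{SIS,SI} to arbitrary endpoints. The new part is global sufficiency and uniqueness in every dimension, with its consequences on the cylinder. In particular, the candidates of different types in \cite{SI} never compete. The index is modeled on the Markov--Krein theory of principal representations \cite{KS}. That theory does not apply directly, because here the support of the measure is unknown and carries a prescribed minimal density. We count instead the crossings of two monotone rearrangements, and then use the cut criterion of Karlin and Novikoff \cite{KN}.

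Section 2 recalls the maximum principle and puts the systems in normal form. Section 3 reduces the problem to profiles and bounds the index of the optimal ones. Section 4 proves the uniqueness property and the main result, Theorem \ref{main}. We then recover \cite[Theorem 4.3]{ADT}, with two of its formulas corrected, and work out a three-dimensional example. Finally, we find $n+1$ non-homotopic optimal trajectories for almost every lattice, and show that the hypothesis on the spectrum cannot be dropped.

\section{Preliminaries}

\subsection{Control systems and the maximum principle}

Consider a system $\dot P=X_0(P)+uX_1(P)$ on a manifold $M$, with $u\in\Omega=[-\rho,\rho]$ and $\rho>0$. We admit all measurable controls with values in $\Omega$. The optimal ones will turn out to be piecewise constant. We write $\OC^+(P)$ for the set of points reachable from $P$. The Lie algebra rank condition (LARC) asks that $X_0$, $X_1$ and their iterated brackets span every tangent space.

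Put $\mathcal H_u(\lambda)=\langle\lambda,X_0+uX_1\rangle$ for $\lambda\in T^*M$. We use the Pontryagin maximum principle (PMP) in the following form \cite[Chapter 12]{AS}. Suppose that a trajectory with control $u(\cdot)$ and duration $T>0$
\begin{itemize}
\item[(i)] has minimal time among the trajectories with the same endpoints, or
\item[(ii)] ends on the boundary of the set reachable from its initial point in time exactly $T$.
\end{itemize}
Then it has a nowhere vanishing Lipschitz lift $\lambda(t)$ to $T^*M$ which solves the Hamiltonian equations of $\mathcal H_{u(t)}$ and satisfies $\mathcal H_{u(t)}(\lambda(t))=\max_{u\in\Omega}\mathcal H_u(\lambda(t))$ a.e. This maximum is constant in $t$, and in case (i) it is nonnegative.

\subsection{Linear control systems on cylinders}

Let $A$ be a real $n\times n$ matrix. The group $S_A=\R\ltimes_A\R^n$ and its Lie algebra are given by
$$(x,y)*(x',y')=(x+x',y+\rme^{xA}y'),\qquad [(\alpha,\eta),(\alpha',\eta')]=(0,\alpha A\eta'-\alpha'A\eta).$$
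The left-invariant vector fields are $Y(x,y)=(\alpha,\rme^{xA}\eta)$. For $\xi\in\R^n$ put
$$h(x)=\int_0^x\rme^{sA}\xi\,ds .$$
Since $h(x+x')=h(x)+\rme^{xA}h(x')$, the maps $(x,y)\mapsto(x,y+th(x))$ are automorphisms. Hence $\XC(x,y)=(0,h(x))$ is a linear vector field. If $\Gamma\subset\R^n$ is a discrete subgroup and $H=\{0\}\times\Gamma$, both $\XC$ and $Y$ project to
$$\CC_\Gamma:=H\backslash S_A=\R\times\R^n/\Gamma.$$

When $\Gamma$ is a lattice and $A\neq0$, no other linear vector field projects. Indeed, a linear vector field that projects vanishes on $H$. Its flow then fixes $\{0\}\times\R^n$ pointwise, because each $(0,\gamma)$ has a unique logarithm. Write $(c,\xi)$ for the value of its derivation at $(1,0)$. Applying the derivation to $[(1,0),(0,\eta)]$ gives $cA\eta=0$ for all $\eta$, so $c=0$. Since the derivation determines the field, the field has the form above.

The LARC for $\XC+uY$ requires $\alpha\ne0$. Replacing $y$ by $y-\alpha^{-1}\int_0^x\rme^{sA}\eta\,ds$ and rescaling $u$ and $\rho$, we arrive at
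\begin{equation}
\dot x=u,\qquad \dot{[y]}=h(x),\qquad u\in\Omega=[-\rho,\rho].\tag{$\Sigma_{\CC_\Gamma}$}
\end{equation}
The brackets are spanned by the fields $(0,A^j\rme^{xA}\xi)$. So the LARC holds if and only if $\xi,A\xi,\dots,A^{n-1}\xi$ is a basis of $\R^n$.

\emph{From now on we study $\Sigma_{\CC_\Gamma}$, we assume the LARC, and $\Gamma$ is any discrete subgroup, possibly $\{0\}$.} System (\ref{2D}) is the case $n=1$, $A=\xi=1$, $\Gamma=\Z$.

Let $\chi_A$ be the characteristic polynomial of $A$. By the LARC and the Cayley--Hamilton theorem, the functions $\langle q,\rme^{xA}\xi\rangle$, $q\in\R^n$, form the $n$-dimensional solution space $V'$ of $\chi_A(d/dx)Q=0$. Their primitives form the $(n+1)$-dimensional space
$$V=\{c-\langle q,h(\cdot)\rangle:\ c\in\R,\ q\in\R^n\},$$
which contains $V'$.

\begin{lemma}\label{zeros}
Assume that $A$ has real spectrum.
\begin{enumerate}
\item A nonzero $R\in V$ has at most $n$ real zeros, counted with multiplicity.
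\item If $0\le m\le n-1$ and $c_1<\dots<c_m$, some $Q\in V'$ has simple zeros at the $c_i$ and no other real zeros.
\end{enumerate}
\end{lemma}

\begin{proof}
A nonzero solution $f$ of a constant coefficient equation of order $r$ with real characteristic roots has at most $r-1$ zeros, counted with multiplicity. This classical fact follows by induction, applying Rolle's theorem to $\rme^{-\lambda x}f$ for a root $\lambda$. It gives item 1, since $V$ is the solution space of such an equation of order $n+1$. For item 2, take a factor of $\chi_A$ of degree $m+1$. The corresponding equation has a nonzero solution vanishing at $c_1,\dots,c_m$, and these exhaust its zeros.
\end{proof}

\section{Minimal-time trajectories on $\CC_\Gamma$}

Fix $P_0=(x_0,[y_0])$ and $P_1=(x_1,[y_1])$, and put
$$L=y_1-y_0+\Gamma\subset\R^n.$$
A trajectory from $P_0$ to $P_1$ amounts to a $\rho$-Lipschitz function $x:[0,T]\to\R$ from $x_0$ to $x_1$ whose \emph{displacement} $\int_0^Th(x(t))\,dt$ lies in $L$. Two such trajectories are homotopic with fixed endpoints exactly when their displacements agree.

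The function $t\mapsto x(T-t)$ has the same duration and displacement. So the problem from $(x_0,[y_0])$ to $(x_1,[y_1])$ is equivalent to the one from $(x_1,[y_0])$ to $(x_0,[y_1])$. \emph{We may therefore assume throughout that $x_0\le x_1$.}

\subsection{The possible trajectories and their profiles}

Let $w(x)=1/\rho$ for $x\in[x_0,x_1]$, and $w(x)=2/\rho$ elsewhere.

\begin{definition}
A \emph{profile} is a triple $\pi=(a,b,\sigma)$, where $a\le x_0$, $b\ge x_1$, and $\sigma$ is a finite nonnegative Borel measure on $[a,b]$. Its measure, duration and displacement are
$$\mu_\pi=w\,\mathbf 1_{[a,b]}\,dx+\sigma,\qquad T(\pi)=\mu_\pi(\R),\qquad D(\pi)=\int h\,d\mu_\pi .$$
The profile is \emph{finite} if $\sigma=\sum_{j=1}^km_j\delta_{z_j}$, with $k\ge0$, $z_1<\dots<z_k$ and $m_j>0$.
\end{definition}

The measure $\mu_\pi$ determines $\pi$. For a finite profile,
\begin{equation}\label{TD}
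\begin{aligned}
T(\pi)&=\frac{2(b-a)-(x_1-x_0)}{\rho}+\sum_{j=1}^km_j,\\
D(\pi)&=\frac2\rho\int_a^bh(x)\,dx-\frac1\rho\int_{x_0}^{x_1}h(x)\,dx+\sum_{j=1}^km_jh(z_j).
\end{aligned}
\end{equation}

We call a trajectory a \emph{sweep} if $x$ runs monotonically along each of three legs $x_0\to a\to b\to x_1$, where $a\le x_0$ and $b\ge x_1$, at speed $\rho$ except for finitely many \emph{rests}, on which $u=0$. Legs may be trivial. When $x_0=x_1$, and only then, we also allow the order $x_0\to b\to a\to x_1$.

\begin{proposition}\label{profile}
For each trajectory from the level $x_0$ to the level $x_1$, the image of Lebesgue measure under $x:[0,T]\to\R$ is $\mu_\pi$ for a profile $\pi=(a,b,\sigma)$, where $[a,b]$ is the range of $x$. In particular, the trajectory has duration $T(\pi)$ and displacement $D(\pi)$. The profile is finite if and only if the trajectory is a sweep, and then $m_j$ is its total time of rest at the level $z_j$.
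\end{proposition}

\begin{proof}
Choose times $t_a,t_b$ at which $x$ equals its minimum $a$ and its maximum $b$. They divide $[0,T]$ into three intervals. Let $\kappa(t)$ take the values $-1,1,-1$ on them if $t_a\le t_b$, and the values $1,-1,1$ otherwise. Put $\epsilon=0$ in the first case and $\epsilon=1$ in the second. For continuous $f$, integrating $f(x)\dot x$ over each interval gives
$$\frac1\rho\int_0^Tf(x(t))\kappa(t)u(t)\,dt=\int_a^bfw\,dx+\frac{2\epsilon}\rho\int_{x_0}^{x_1}f\,dx .$$
So the first assertion holds with the measure $\sigma$ defined by
$$\int f\,d\sigma=\int_0^Tf(x(t))\Big(1-\frac{\kappa(t)u(t)}\rho\Big)dt+\frac{2\epsilon}\rho\int_{x_0}^{x_1}f\,dx .$$
Both terms define nonnegative measures.

Suppose that $\sigma$ has finite support $Z$. Then $\epsilon=0$ or $x_0=x_1$, and $u=\kappa\rho$ a.e. on $\{t:x(t)\notin Z\}$. Also $u=0$ a.e. on $\{t:x(t)\in Z\}$, since the derivative of a Lipschitz function vanishes a.e. on each level set. Thus $x$ is monotone on each of the three intervals, and the trajectory is a sweep. The converse and the value of $m_j$ are immediate.
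\end{proof}

\begin{remark}\label{all}
Every finite profile comes from a sweep, and its sweeps are easy to list. Start from a sweep without rests and with range $[a,b]$. There are two of these if $a<x_0=x_1<b$, and one otherwise. Then distribute each $m_j$ arbitrarily among the visits to the level $z_j$, of which there are at most three.
\end{remark}

We call a profile \emph{minimizing for $L$} if it minimizes $T$ under the constraint $D(\pi)\in L$.

\begin{proposition}\label{exist}
If some profile has $D(\pi)\in L$, then minimizing profiles exist and all of them are finite. The minimal-time trajectories from $P_0$ to $P_1$ are exactly the sweeps with a minimizing profile.
\end{proposition}

\begin{proof}
We have $b-a\le\rho T(\pi)$ and $\sigma(\R)\le T(\pi)$. So the sublevel sets of $T$ are compact, with the weak topology on $\sigma$. The maps $T$ and $D$ are continuous on them and $L$ is closed, so a minimizing profile $(a,b,\sigma)$ exists.

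Let $K\subset\R\times\R^n$ be the convex cone of the vectors $\int(1,h)\,d\nu$, where $\nu$ is a finite nonnegative measure on $[a,b]$. The vector $\int(1,h)\,d\sigma$ is not interior to $K$. Otherwise we could lower its first coordinate and keep the others, which would lower $T$ and preserve $D$. A supporting hyperplane gives a nonzero $R\in V$ with $R\ge0$ on $[a,b]$ and $\int R\,d\sigma=0$. Since $R$ is analytic, $\sigma$ has finite support. The last assertion follows from Proposition \ref{profile} and Remark \ref{all}.
\end{proof}

\subsection{Reductions and the index}

The first reduction concerns the coset $L$. Suppose that $\Gamma$ is a lattice. By the LARC there are levels $c_1,\dots,c_n$ such that the vectors $h(c_j)$ form a basis. For $M$ large, the set $\{\sum m_jh(c_j):0\le m_j\le M\}$ meets every coset of $\Gamma$. Let $[a,b]$ be the convex hull of $x_0,x_1,c_1,\dots,c_n$. By (\ref{TD}), every coset contains the displacement of a finite profile of duration at most $T_0:=2(b-a)/\rho+nM$. Hence the system is controllable, and every minimizing profile satisfies
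\begin{equation}\label{bound}
T(\pi)\le T_0,\qquad |D(\pi)|\le D_0:=T_0\max\{|h(x)|:|x-x_0|\le\rho T_0\}.
\end{equation}
These bounds do not depend on $y_0$ or $y_1$.

The second reduction comes from the PMP. The next lemma holds for every $A$.

\begin{lemma}\label{mult}
Suppose that a trajectory of positive duration, with profile $(a,b,\sigma)$, satisfies (i) or (ii) of Section 2.1. Then there is a nonzero $R\in V$ such that:
\begin{enumerate}
\item $R\ge0$ on $[a,b]$, and in case (i) also $R(0)\ge0$;
\item $R(a)=0$ if $a<x_0$, and $R(b)=0$ if $b>x_1$;
\item $R(z)=R'(z)=0$ at each atom $z$ of $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\lambda=(p,q)$ we have $\mathcal H_u=pu+\langle q,h(x)\rangle$. By the PMP, $q$ is constant, $\dot p=-\langle q,h'(x)\rangle$, $pu=\rho|p|$ a.e., and $\rho|p|+\langle q,h(x)\rangle$ equals a constant $c$. Put $R=c-\langle q,h\rangle$. Then
$$R(0)=c,\qquad R(x(t))=\rho|p(t)|,\qquad R'(x(t))=\dot p(t).$$
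If $R\equiv0$, then $q=0$ and $p\equiv0$, which is excluded. Item 1 is now clear.

If $a<x_0$, the value $a$ is taken at an interior time. There $p$ vanishes, since otherwise $x$ would be strictly monotone nearby. The same argument applies to $b$, and item 2 follows.

If $z$ is an atom, the set $\{t:x(t)=z\}$ has positive measure. Almost everywhere on it $u=0$, hence $p=0$, and hence $\dot p=0$. This is item 3.
\end{proof}

\begin{definition}\label{principal}
Let $\pi=(a,b,\sigma)$ be a finite profile with $k$ atoms. We say that $a$ is a \emph{free turn} if $a<x_0$ and $a$ is not an atom. Likewise, $b$ is a free turn if $b>x_1$ and $b$ is not an atom. A free turn at $a>0$, or at $b<0$, is \emph{short}. The \emph{index} is
$$\ind\pi=2k+\text{the number of free turns}.$$
The profile is \emph{principal} if $0$ is not an atom and
$$\ind\pi\le\begin{cases}n-1&\text{if $\pi$ has a short turn,}\\ n&\text{otherwise.}\end{cases}$$
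\end{definition}

Thus a short turn occurs when the trajectory heads for the level $0$ and turns back, without resting, before it gets there.

\begin{proposition}\label{nec}
If $A$ has real spectrum, every minimizing profile is principal.
\end{proposition}

\begin{proof}
A minimizing profile $\pi$ is finite. It has no atom at $0$, because deleting that atom would lower $T$ and preserve $D$. We may assume $T(\pi)>0$. Apply case (i) of Lemma \ref{mult} to a sweep with profile $\pi$. The function $R$ has at least $\ind\pi$ zeros in $[a,b]$, counted with multiplicity.

A short turn gives one more zero. Say that it occurs at $a>0$. Either $a$ is a multiple zero, or $R'(a)>0$. In the latter case $R$ is negative just to the left of $a$, and $R(0)\ge0$ forces a zero in $[0,a)$. The case $b<0$ is symmetric. Lemma \ref{zeros} concludes the proof.
\end{proof}

\section{The main results}

We now determine which principal profiles are minimizing. \emph{Except in Proposition \ref{sharp}, the matrix $A$ has real spectrum in this section.}

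\subsection{Counting crossings}

The number of \emph{sign changes} of a function $d$ is the supremum of the $m\ge0$ for which there are $s_0<\dots<s_m$ with $d(s_{i-1})d(s_i)<0$ for $1\le i\le m$. The first lemma is a form of the cut criterion of \cite{KN}.

\begin{lemma}\label{cut}
Let $X,\tilde X:[0,T)\to\R$ be bounded and nondecreasing, with $X$ continuous and $\tilde X$ right-continuous. Suppose that $\tilde X-X$ has at most $n-1$ sign changes and that
$$\int_0^Th(\tilde X(s))\,ds=\int_0^Th(X(s))\,ds .$$
Then $\tilde X=X$.
\end{lemma}

\begin{proof}
Suppose that $e=\tilde X-X$ is not identically zero. Take a longest sequence $s_0<\dots<s_m$ along which $e$ is nonzero and alternates in sign, and let $\theta_i$ be the sign of $e(s_i)$. Put $t_0=0$, $t_{m+1}=T$, and
$$t_i=\inf\{s>s_{i-1}:\theta_ie(s)>0\},\qquad 1\le i\le m.$$
By right-continuity and the maximality of $m$, the interval $I_i=[t_i,t_{i+1})$ contains $s_i$, and $\theta_ie\ge0$ on it.

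Put $c_i=X(t_i)$ for $1\le i\le m$, and $c_0=-\infty$, $c_{m+1}=+\infty$. We claim that $\tilde X(t_i-)\le c_i\le\tilde X(t_i)$ for $1\le i\le m$. If $\theta_i=1$, this follows directly from the signs of $e$. If $\theta_i=-1$, the signs give $c_i\le\tilde X(t_i-)\le\tilde X(t_i)\le c_i$. Hence both $X$ and $\tilde X$ map $I_i$ into $[c_i,c_{i+1}]$. They differ at $s_i$, so $c_i<c_{i+1}$.

By Lemma \ref{zeros} there is $Q\in V'$ with $\theta_iQ>0$ on $(c_i,c_{i+1})$ for all $i$. For a primitive $R\in V$ of $Q$,
$$R(\tilde X(s))-R(X(s))=\int_{X(s)}^{\tilde X(s)}Q(x)\,dx\ge0 .$$
The inequality is strict on $\{e\ne0\}$, which has positive measure. But the left-hand side has integral zero by hypothesis, a contradiction.
\end{proof}

We call a profile \emph{central} if $0\in[a,b]$, and \emph{lateral} otherwise. The following proposition is the key step. In it, $\tilde\pi$ need not be finite, and its range is arbitrary.

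\begin{proposition}\label{rigid}
Let $\pi$ be a principal profile, and let $\tilde\pi$ be a profile with $D(\tilde\pi)=D(\pi)$. Then $\tilde\pi=\pi$ in each of the following cases:
\begin{itemize}
\item[(a)] $T(\tilde\pi)=T(\pi)$;
\item[(b)] $T(\tilde\pi)\le T(\pi)$, and both profiles are lateral.
\end{itemize}
\end{proposition}

\begin{proof}
Write $\pi=(a,b,\sigma)$, $\tilde\pi=(\tilde a,\tilde b,\tilde\sigma)$, $T=T(\pi)$ and $\Delta=T-T(\tilde\pi)\ge0$. We may assume $T>0$.

In case (b), either $x_0>0$ or $x_1<0$. The reflection $x\mapsto-x$ replaces $(A,\xi,x_0,x_1)$ by $(-A,-\xi,-x_1,-x_0)$. It preserves durations, displacements and principal profiles. So we may assume that $a,\tilde a>0$ whenever $\Delta>0$.

\emph{Step 1: rearrangement.} Put $W(x)=\int_{x_0}^xw$, a strictly increasing function. For any profile $\pi'=(a',b',\sigma')$ define
$$X_{\pi'}(s)=\min\{x\in[a',b']:\mu_{\pi'}([a',x])\ge s\},\qquad 0\le s\le T(\pi').$$
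This function is nondecreasing, runs from $a'$ to $b'$, and carries Lebesgue measure to $\mu_{\pi'}$. For $s<s'$, the preimage of the open interval between $X_{\pi'}(s)$ and $X_{\pi'}(s')$ lies in $(s,s')$. Since $\mu_{\pi'}\ge w\,dx$ on $[a',b']$, we obtain
\begin{equation}\label{lip}
0\le W(X_{\pi'}(s'))-W(X_{\pi'}(s))\le s'-s .
\end{equation}
In particular $X_{\pi'}$ is continuous. Set $X=X_\pi$ and
$$\tilde X(s)=\begin{cases}0,&0\le s<\Delta,\\ X_{\tilde\pi}(s-\Delta),&\Delta\le s\le T,\end{cases}\qquad d=W\circ\tilde X-W\circ X .$$
The function $d$ has the sign of $\tilde X-X$. It is negative on $[0,\Delta)$ and continuous on $[\Delta,T]$. Since $h(0)=0$, the integral condition of Lemma \ref{cut} holds.

It is enough to show that $d$ has at most $n-1$ sign changes. Indeed, Lemma \ref{cut} then gives $\tilde X=X$ on $[0,T)$, so that $\Delta=0$ and $\mu_{\tilde\pi}=\mu_\pi$.

\emph{Step 2: the pieces.} The function $W\circ X$ is piecewise affine. Its maximal closed intervals of affinity, which we call pieces, alternate between two kinds. There are $k$ \emph{flat} pieces of slope $0$, one for each atom of $\sigma$, and the others are \emph{moving} pieces of slope $1$. By (\ref{lip}) for $\tilde\pi$, the restriction of $d$ to $J\cap[\Delta,T]$ is nondecreasing if the piece $J$ is flat, and nonincreasing if $J$ is moving.

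Call the first piece \emph{inert} if it is moving and $a=x_0$. Call the last piece inert if it is moving and $b=x_1$. If $k\ge1$, the pieces that are not inert are the $k$ flat ones, the $k-1$ between them, and one for each free turn. If $k=0$, the single piece is inert unless there are two free turns. In all cases, the number of pieces that are not inert is
$$N=\max\{\ind\pi-1,\,0\}\le n-1 .$$

\emph{Step 3: the count.} Let $m\ge1$, and let $d$ alternate strictly in sign along $s_0<\dots<s_m$. Only $s_0$ can be smaller than $\Delta$. Call the sequence \emph{exceptional} if $s_0<\Delta$ and $d(\Delta)>0$. By continuity on $[\Delta,T]$, we can choose a zero $r_i\in(s_{i-1},s_i)$ of $d$ for each $i$, except for $i=1$ in the exceptional case. All these zeros lie in $[\Delta,T]$.

No piece contains two of the $r_i$. Otherwise $d$ would vanish between them by monotonicity, and so at some $s_j$.

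No inert piece contains an $r_i$. Suppose first that $r_i$ lies in the first piece, which is moving, and that $a=x_0$. Then $\Delta$ lies in that piece too, and
$$d(\Delta)=W(\tilde a)-W(X(\Delta))\le W(x_0)-W(X(\Delta))=-\Delta .$$
Since $d$ is nonincreasing on $[\Delta,r_i]$ and $d(r_i)=0$, we get $\Delta=0$ and $d\equiv0$ on $[0,r_i]$. This contradicts $d(s_{i-1})\ne0$. Suppose next that $r_i$ lies in the last piece, which is moving, and that $b=x_1$. Then $d(T)=W(\tilde b)-W(x_1)\ge0$, so $d\equiv0$ on $[r_i,T]$. This contradicts $d(s_i)\ne0$.

Hence $m\le N\le n-1$ if the sequence is not exceptional.

If it is exceptional, then $\Delta>0$, and $d(\Delta)>0$ gives $0<a\le X(\Delta)<\tilde a\le x_0$. So $a$ is either a short turn or an atom. If $a$ is a short turn, then $m\le N+1=\ind\pi\le n-1$, because $\pi$ is principal. If $a$ is an atom, the first piece is flat. On that piece $d<0$ before $\Delta$, and $d\ge d(\Delta)>0$ from $\Delta$ on. So it contains no $r_i$, although it is not inert. Therefore $m-1\le N-1$, and again $m\le n-1$.
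\end{proof}

\subsection{The optimal trajectories and the minimal time}

Recall that $P_i=(x_i,[y_i])$ with $x_0\le x_1$, that $L=y_1-y_0+\Gamma$, and that $T(\pi)$ and $D(\pi)$ are given by (\ref{TD}).

\begin{theorem}\label{main}
Let $n\ge1$, let $A$ have real spectrum, and let $\Gamma\subset\R^n$ be a discrete subgroup. Assume that $\Sigma_{\CC_\Gamma}$ satisfies the LARC.
\begin{enumerate}
\item For each $v\in\R^n$, the equation $D(\pi)=v$ has at most one lateral and at most one central solution among the principal profiles. If $x_0\le0\le x_1$, it has at most one principal solution.
\item Let $\pi_v$ be the lateral principal solution if there is one, and otherwise the central one. Then $\pi_v$ exists if and only if some trajectory from the level $x_0$ to the level $x_1$ has displacement $v$. The fastest of these trajectories are exactly the sweeps with profile $\pi_v$.
\item We have $P_1\in\OC^+(P_0)$ if and only if $\pi_v$ exists for some $v\in L$. In that case the minimal time from $P_0$ to $P_1$ is
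$$T_{\min}=\min\{T(\pi_v):\ v\in L,\ \pi_v\text{ exists}\}.$$
The minimal-time trajectories are exactly the sweeps whose profile is some $\pi_v$ with $v\in L$ and $T(\pi_v)=T_{\min}$.
\item If $\Gamma$ is a lattice, then $P_1\in\OC^+(P_0)$ always holds. Only the finitely many $v\in L$ with $|v|\le D_0$, where $D_0$ is given by (\ref{bound}), need to be considered in item 3.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\pi$ be principal with $D(\pi)=v$. Let $\tilde\pi=(\tilde a,\tilde b,\tilde\sigma)$ be any profile with $D(\tilde\pi)=v$ and $\Delta:=T(\pi)-T(\tilde\pi)\ge0$. We claim that $\tilde\pi=\pi$, unless $\pi$ is central and $\tilde\pi$ is lateral.

If both are lateral, this is Proposition \ref{rigid}(b). If $\tilde\pi$ is central, then $(\tilde a,\tilde b,\tilde\sigma+\Delta\,\delta_0)$ is a profile with the duration and displacement of $\pi$. It equals $\pi$ by Proposition \ref{rigid}(a). Since $\pi$ has no atom at $0$, we get $\Delta=0$ and $\tilde\pi=\pi$. This proves the claim.

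Given two principal solutions of the same kind, apply the claim with $\pi$ the one of larger or equal duration. It shows that they coincide. If $x_0\le0\le x_1$, all profiles are central. This proves item 1.

If $\pi_v$ exists, its sweeps have displacement $v$. Conversely, suppose that some trajectory has displacement $v$. By Propositions \ref{exist} and \ref{nec}, applied with $\Gamma=\{0\}$, minimizing profiles for $\{v\}$ exist and are principal. If there is a lateral principal solution, the claim shows that it is the only minimizing profile. If there is none, each minimizing profile is the central solution. Item 2 now follows from Proposition \ref{exist}.

Item 3 follows from item 2 and Proposition \ref{exist}. Item 4 was shown with (\ref{bound}).
\end{proof}

\begin{remark}\label{param}
A finite profile is described by exactly $\ind\pi$ numbers. They are the levels $z_j$, the times $m_j$, and a length $\ell_\pm>0$ for each free turn, where
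$$a=\min\{x_0,z_1,\dots,z_k\}-\ell_-,\qquad b=\max\{x_1,z_1,\dots,z_k\}+\ell_+ .$$
A length is set to zero if the corresponding free turn is absent. By (\ref{TD}), $T$ and $D$ are locally Lipschitz in these parameters. So, outside a null set of $v$, the profile $\pi_v$ has index $n$ whenever it exists, and it is found by solving $n$ explicit equations in $n$ unknowns.

There are two shapes of index $n$. For $n=2k+1$ they have $k$ levels of rest and one free turn, at $a$ or at $b$. For $n=2k$ they have either $k$ levels of rest and no free turn, or $k-1$ levels of rest and two free turns. For $n=1$ these are the two curves of \cite{ADT}.
\end{remark}

\begin{example}
Consider system (\ref{2D}). Put $\tau=(x_1-x_0)/\rho$, and let $\theta\in[0,1)$ be the fractional part of $y_0-y_1+(\rme^{x_1}-\rme^{x_0})/\rho-\tau$. A principal profile has the form $(x_0-\rho t,x_1,0)$ or $(x_0,x_1+\rho t,0)$ with $t\ge0$, and its duration is $\tau+2t$. Its displacement lies in $L$ exactly when
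$$F(t)=\theta+\frac{2\rme^{x_0}}\rho(1-\rme^{-\rho t})-2t,\quad\text{respectively}\quad G(t)=\theta+\frac{2\rme^{x_1}}\rho(\rme^{\rho t}-1)-2t,$$
is an integer. If $\theta=0$, then $T_{\min}=\tau$. Otherwise the concave function $F$ has one positive zero $t^*$, and the convex function $G$ takes the value $1$ at one positive $s^*$. For $0<t<\min\{t^*,s^*\}$ we have $0<F(t)<G(t)<1$. Hence $T_{\min}=\tau+2\min\{t^*,s^*\}$, where
$$\rme^{x_0}=\rho\,\frac{t^*-\theta/2}{1-\rme^{-\rho t^*}},\qquad \rme^{x_1}=\rho\,\frac{1/2+s^*-\theta/2}{\rme^{\rho s^*}-1}.$$
This is \cite[Theorem 4.3]{ADT}, where $\theta$ is written $2a$, with two corrections. The function $g$ there has $1$ in place of $1/2$, which amounts to solving $G=2$ and so to one extra winding. Also, the formula for $2a$ preceding that theorem omits the term $-\rme^{x_0}/\rho$, which is present in \cite[Remark 3.3]{ADT}.
\end{example}

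\begin{example}
Take $n=2$, $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\xi=(1,0)$, so that $h(x)=(\sinh x,\cosh x-1)$. Let $x_0=x_1=0$. A nonzero displacement $v=(v_1,v_2)$ must have $v_2>0$. Given such a $v$, define $\zeta\ge0$ by $\cosh\zeta=1+\rho|v_1|/2$. Formulas (\ref{TD}) lead to two cases.

If $\rho v_2/2\ge\sinh\zeta-\zeta$, then $\pi_v$ has no rest. Its range has length $\ell\ge\zeta$, and
$$\sqrt{4\sinh^2(\ell/2)+\rho^2v_1^2/4}-\ell=\frac{\rho v_2}2,\qquad T(\pi_v)=\frac{2\ell}\rho .$$
The midpoint $c$ of the range satisfies $4\sinh c\,\sinh(\ell/2)=\rho v_1$.

If $\rho v_2/2<\sinh\zeta-\zeta$, the optimal sweep goes to the level $r\operatorname{sgn}v_1$ with $0<r<\zeta$, rests there, and returns. Here
$$(1+\cosh\zeta)\tanh\frac r2-r=\frac{\rho v_2}2,\qquad T(\pi_v)=\frac2\rho\Big(r+\frac{\cosh\zeta-\cosh r}{\sinh r}\Big).$$
Each scalar equation has a solution in the stated range by the intermediate value theorem, and only one by Theorem \ref{main}.
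\end{example}

\begin{corollary}
Under the hypotheses of Theorem \ref{main}:
\begin{enumerate}
\item Each $P_1\in\OC^+(P_0)$ is reached in minimal time by a control with values in $\{-\rho,0,\rho\}$ and at most $n$ switches. For almost every such $P_1$, no minimal-time control has fewer switches.
\item If $n\ge2$, there are $P_0$ and $P_1\in\OC^+(P_0)$ for which no minimal-time control is bang-bang. If $n\ge3$, this holds for every $P_0$ and almost every $P_1\in\OC^+(P_0)$.
\item If $n\ge3$, some pairs of points are joined by a continuum of minimal-time trajectories.
\end{enumerate}
\end{corollary}

\begin{proof}
Place all the rests of a minimizing profile $\pi$ on the leg from $a$ to $b$. The resulting control has at most $\ind\pi\le n$ switches. On the other hand, controls with values in $\{-\rho,0,\rho\}$ and at most $n$ arcs reach only a finite union of smooth images of subsets of $\R^n$. This is a null set in $\CC_\Gamma$, and item 1 follows. A sweep without rests has at most three arcs, which gives the second part of item 2.

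Now take $x_0=x_1=0$, $a<z<0$ and $m>0$. The profile $(z,0,m\delta_z)$ is principal for $n\ge2$, and the profile $(a,0,m\delta_z)$ is principal for $n\ge3$. Let $\pi$ be either of them, with $|a|$ and $m$ small. All profiles of duration at most $T(\pi)$ have small displacement, so two such displacements cannot differ by a nonzero element of $\Gamma$. By Theorem \ref{main}, $\pi$ is then the only minimizing profile for $D(\pi)+\Gamma$. The first profile forces a rest. In the second, the rest can be split arbitrarily between two visits to $z$.
\end{proof}

The next corollary extends \cite[Corollary 4.4]{ADT}, which is the case of two trajectories. Its proof uses a variant of Lebesgue's covering theorem. Some care is needed because the minimal time need not be continuous.

\begin{corollary}\label{many}
Let $A$ have real spectrum, assume the LARC, and fix $x_0\le0\le x_1$. For Lebesgue almost every $B\in\mathrm{GL}(n,\R)$, the following holds with $\Gamma=B\Z^n$. Each $P_0\in\{x_0\}\times\R^n/\Gamma$ is joined to some $P_1\in\{x_1\}\times\R^n/\Gamma$ by at least $n+1$ minimal-time trajectories, no two of which are homotopic with fixed endpoints.
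\end{corollary}

\begin{proof}
Put $\Theta(v)=T(\pi_v)$, and $\Theta(v)=+\infty$ if $\pi_v$ does not exist. This function does not depend on $\Gamma$. It is lower semicontinuous, by the compactness used in Proposition \ref{exist}. Let $\mathcal A$ be the set of $v$ such that $\pi_v$ exists and has index at most $n-2$. For $n=1$ this set is empty.

\emph{Step 1: $\Theta$ is continuous at each $v\notin\mathcal A$ with $\Theta(v)<\infty$.} Add an atom $\epsilon\delta_0$ to $\pi_v$, with $\epsilon>0$. The level $0$ is neither an atom nor a free turn of $\pi_v$, so the new profile has index at least $n+1$. Consider one of its sweeps in $\R\times\R^n$, from $(x_0,0)$ to $(x_1,v)$. By Lemma \ref{zeros} and case (ii) of Lemma \ref{mult}, its endpoint is interior to the set reachable in time $\Theta(v)+\epsilon$. Hence $\Theta\le\Theta(v)+\epsilon$ near $v$.

\emph{Step 2: the exceptional lattices.} Call a tuple $(v_0,\dots,v_n)$ of points of $\R^n$ \emph{bad} if $r\ge1$ of its entries lie in $\mathcal A$ and $\Theta$ has a common finite value at the other entries.

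Use the parameters of Remark \ref{param}. The set $\mathcal A$ is covered by finitely many locally Lipschitz families with $n-2$ parameters. The duration is affine in each $m_j$ and each $\ell_\pm$, with constant nonzero slope. So, for a profile of positive index, we can use the duration in place of one of these parameters. Thus the points $v$ with $\Theta(v)<\infty$ are covered by finitely many locally Lipschitz families whose parameters are $\Theta(v)$ and $n-1$ other numbers. The bad tuples are therefore covered by finitely many such families with
$$r(n-2)+(n+1-r)(n-1)+1=n^2-r<n^2$$
parameters. The corresponding matrices $(v_1-v_0,\dots,v_n-v_0)$ form a null set $\mathcal N$.

Exclude all $B$ such that $BC\in\mathcal N$ for some integer matrix $C$ with $\det C\ne0$. This removes a null set. For each remaining $B$, no affinely independent tuple within a coset of $\Gamma=B\Z^n$ is bad.

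\emph{Step 3: a covering argument.} Let $\mathcal M$ be the set of $v$ that minimize $\Theta$ on $v+\Gamma$. It meets every coset. By (\ref{bound}) it is bounded, and $\Theta\le T_0$ on its closure. We claim that some coset meets $\overline{\mathcal M}$ in a set $E$ that affinely spans $\R^n$.

Let $U$ be the open $\epsilon$-neighborhood of $\mathcal M$. Choose a continuous $\psi\ge0$ that is positive exactly on $U$, and normalize it so that $\sum_{\gamma\in\Gamma}\psi(v-\gamma)=1$ for all $v$. The map
$$\Psi(v)=\sum_{\gamma\in\Gamma}\psi(v-\gamma)\,\gamma$$
is continuous and at bounded distance from the identity. By Brouwer's fixed point theorem it is onto. Choose $v$ so that $\Psi(v)$ lies in none of the countably many proper affine subspaces spanned by points of $\Gamma$. Then $(v+\Gamma)\cap U$ contains $n+1$ affinely independent points. As $\epsilon\to0$, their differences stay in a finite subset of $\Gamma$. Along a subsequence the differences are constant and the points converge, which proves the claim.

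\emph{Step 4: conclusion.} Let $v\in E$ and $v'\in E\setminus\mathcal A$. Take $v_j\in\mathcal M$ with $v_j\to v$. Since $v'-v\in\Gamma$, Step 1 gives
$$\Theta(v)\le\liminf_j\Theta(v_j)\le\lim_j\Theta(v_j+v'-v)=\Theta(v').$$
So $\Theta$ is constant on $E\setminus\mathcal A$. A point of $E\cap\mathcal A$ could be completed to an affine basis inside $E$. That basis would be a bad tuple, contrary to Step 2. Hence $\Theta$ is constant on $E$. Since $E$ contains a point of $\mathcal M$, we get $E\subset\mathcal M$.

Choose $P_1$ so that $L$ is the coset containing $E$. The profiles $\pi_v$, $v\in E$, give at least $n+1$ minimal-time trajectories with distinct displacements.
\end{proof}

For $\Gamma=\{0\}$ and $x_0\le0\le x_1$, Theorem \ref{main} says that each principal profile $\pi$ is the unique minimizing profile for $\{D(\pi)\}$. We finish by showing that this property characterizes real spectrum.

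\begin{proposition}\label{sharp}
Assume the LARC, and suppose that $A$ has a nonreal eigenvalue. Then there are $x_0\le0\le x_1$ and a principal profile $\pi$ that is either not minimizing for $\{D(\pi)\}$ or not the only minimizing profile.
\end{proposition}

\begin{proof}
Let $\lambda+i\omega$ be the eigenvalue, with $\omega\neq0$. Then $n\ge2$, and $R_0(x)=\rme^{\lambda x}\cos\omega x$ belongs to $V$. Choose zeros $z_0<0<z_1<\dots<z_n$ of $R_0$. The $n+1$ vectors $(1,h(z_i))$ lie in a hyperplane through the origin of $\R^{n+1}$. Take a nontrivial relation
$$\sum_{i=0}^nc_i\,(1,h(z_i))=0$$
with the fewest nonzero coefficients. The sets $I_\pm=\{i:\pm c_i>0\}$ are both nonempty, since $\sum c_i=0$.

Suppose that one of them has at most $n/2$ elements. Take $x_0=z_0$ and $x_1=z_n$. The two profiles $(z_0,z_n,\sum_{i\in I_\pm}|c_i|\delta_{z_i})$ are distinct and have the same duration and displacement. One of them is principal, so we are done.

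Otherwise $n$ is odd, $n\ge3$, and $|I_+|=|I_-|=(n+1)/2$. By the choice of the relation, any $n$ of the vectors are independent. So the elements of $V$ that vanish at all the $z_i$ are the multiples of $R_0$. We may assume $0\in I_+$. Take $x_0=0$, $x_1=z_n$ and
$$\pi=\Big(z_0,\ z_n,\sum_{i\in I_+\setminus\{0\}}\delta_{z_i}\Big).$$
This profile is principal, of index $n$. If it were minimizing, Lemma \ref{mult} would give a nonzero $R\in V$ with $R\ge0$ on $[z_0,z_n]$ and $R(z_i)=0$ for $i\in I_+$. Since $\sum c_iR(z_i)=0$, the function $R$ would also vanish at $z_i$ for $i\in I_-$. It would then be a nonzero multiple of $R_0$. This is impossible, because $R_0$ changes sign at $z_1\in(z_0,z_n)$.
\end{proof}

\end{document}
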